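# Repairing, Adjusting, and Aggregating Extensions Beyond Nowhere Dense Frameworks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The problems Repair, Adjust, and Center ask for an extension of an argumentation framework within a small distance $k$ of given sets of arguments. We investigate which restrictions on the attack graph make them fixed-parameter tractable in $k$. We introduce the *siege number* of a class of digraphs. It counts how many branch vertices of a large, shallow clique subdivision can be attacked along all of their paths. Nowhere dense classes and classes of bounded in-degree have siege number $0$.

- On every class of finite siege number, the three problems are fixed-parameter tractable for all *local* (modally definable) semantics. These include the admissible, complete, and stable semantics.
- On every class of infinite siege number that is closed under subframeworks, Repair is W[1]-hard for one fixed local semantics, which uses two argument labels.
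- If the class is also closed under subdividing one-way attacks and under adding counterattacks on arguments with at most one attacker, then all three problems are W[1]-hard for the admissible, complete, and stable semantics.

The reductions are in general non-uniform. More generally, our algorithm finds satisfying assignments of weight at most $k$ for bounded-depth circuits whose wiring has finite siege number.

## 1 Introduction

Dung's frameworks [8] model a dispute as a digraph of arguments and attacks, from which a semantics selects the acceptable sets of arguments, called extensions. When a dispute evolves, one usually wants a new extension close to one that is already held. Kim, Ordyniak, and Szeider [15] captured this in the problems Repair, Adjust, and Center, parameterized by the distance. They proved that all three are W[1]-hard in general. On frameworks of bounded degree they obtained fixed-parameter tractability for the admissible, complete, and stable semantics, while the preferred and semi-stable semantics stay hard. This leaves open which property of the attack graph makes a small repair easy to find.

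Their algorithm expresses the problems in first-order logic and applies Seese's theorem [20]. The same approach works on nowhere dense classes [11] and, by a recent result, on monadically dependent classes [7]. For classes closed under subgraphs it ends at nowhere denseness, because first-order model checking is intractable on all other such classes [9].

Nowhere denseness is not the right boundary, however. If every argument has boundedly many attackers, a simple search tree finds a repair, as in local search for formulas with short clauses [21]. Such frameworks can encode all graphs. Directed notions of sparsity have been developed for domination and Steiner problems [16, 17], and weighted satisfiability has been studied on circuits of small genus [13]. We know of no earlier result that joins the two reasons for tractability above or gives a matching lower bound.

**New Contribution.** We show that a dense part of a framework is harmless as long as only boundedly many arguments are heavily attacked from it. The siege number makes this precise. Figure 1 summarizes our results, which yield two dichotomies.

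- Among classes closed under subframeworks, finite siege number characterizes those on which Repair is tractable for all local semantics.
- Among *flexible* classes, which have the additional closure properties named in the abstract, it characterizes tractability of each of the three problems for each of the admissible, complete, and stable semantics.

| semantics | finite siege number | infinite siege number |
|---|---|---|
| adm, com, stb | FPT | W[1]-hard if the class is flexible |
| local semantics | FPT for all of them | Repair is W[1]-hard for one of them if the class is closed under subframeworks |

*Figure 1: Complexity of Repair, Adjust, and Center. Hardness refers to non-uniform fpt-reductions.*

The algorithm cannot rely on first-order model checking, which is intractable on many of these classes. It adapts several known techniques: projection closures [6], Baker's layering [3], ball growing [2] with the finite union argument for asymptotic dimension [4], and the recursive shrinking of parts behind small separators [5, 14]. The modal description of semantics is due to Grossi [12]. Our results do not subsume the consequences of [7] for dense hereditary classes.

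## 2 Preliminaries

An *argumentation framework* (AF) is a finite digraph $F=(X,A)$, where $(x,y)\in A$ means that $x$ *attacks* $y$. A set *defends* $x$ if it attacks every attacker of $x$. A set $E$ without internal attacks is

- *admissible* (adm) if it defends its members,
- *complete* (com) if its members are exactly the arguments it defends,
- *stable* (stb) if it attacks all other arguments.

Stable sets are complete, and complete sets are admissible. We write $\sigma(F)$ for the set of extensions under a semantics $\sigma$, and $\operatorname{dist}(E,E')=|E\triangle E'|$. Paths, distances between vertices, and degrees refer to the underlying simple graph, unless we say "directed".

**Local Semantics.** Consider formulas built with Boolean connectives and the operator $\Diamond$ ("some attacker satisfies"). The atoms are $\mathrm{in}$ ("belongs to $E$") and finitely many labels, which the input may assign to arguments. A semantics is *local* if there is a formula $\varphi$ such that $E$ is an extension exactly when $\varphi$ holds at every argument. With $\Box=\neg\Diamond\neg$, the semantics adm, com, and stb are defined without labels by
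$$\mathrm{in}\to(\neg\Diamond\mathrm{in}\wedge\Box\Diamond\mathrm{in}),\qquad(\mathrm{in}\to\neg\Diamond\mathrm{in})\wedge(\mathrm{in}\leftrightarrow\Box\Diamond\mathrm{in}),\qquad \mathrm{in}\leftrightarrow\neg\Diamond\mathrm{in}.$$

**Sieges.** An *$(h,N,r)$-siege* in a digraph consists of $N$ *branch vertices* and, for each pair of them, a connecting path of length at most $r$. The paths are internally disjoint, and no branch vertex is an inner vertex. Moreover, $h$ of the branch vertices are *hubs*: every path at a hub begins with an arc pointing into the hub.

The *siege number* of a class is the least $h$ with the following property: for every $r$ there is an $N(r)\ge h+2$ such that no member contains an $(h+1,N(r),r)$-siege. It is infinite if no such $h$ exists.

A class is nowhere dense [18] if for every $r$ it excludes some $(0,N,r)$-siege, so such classes have siege number $0$. The same holds for classes of bounded in-degree.

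For a mixed example, take a planar AF and attach any number of pieces. Each piece consists of arguments with at most $\Delta$ attackers, is adjacent only to one triangle of the planar AF, and may attack that triangle freely. This class has siege number at most $4$. Indeed, five hubs of a large siege would lie in the planar part, and shortcutting their paths along the triangles would give a subdivision of $K_5$.

A class of AFs is *monotone* if it is closed under deleting arguments and attacks. It is *flexible* if it is also closed under the following operations.

- Replace an attack $(x,y)$ with $(y,x)\notin A$ by $(x,z)$ and $(z,y)$, where $z$ is new.
- Add the counterattack $(y,x)$ to an attack $(x,y)$, provided that $x$ has at most one attacker.

Examples are the planar AFs and the AFs of degree, in-degree, or treewidth at most $\Delta$, for $\Delta\ge2$. Classes are closed under isomorphism, and membership ignores labels.

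**Parameterized Complexity.** We write $O_k(\cdot)$ when the hidden constant may depend on $k$, the class, and the semantics. A problem is fixed-parameter tractable (FPT) if it can be solved in time $O_k(n^{O(1)})$. Since our classes are arbitrary, our reductions use a finite piece of advice for each parameter value. They are ordinary fpt-reductions whenever this advice is computable.

We reduce from Multicolored Clique, which is W[1]-hard [19]. Given a graph $G$ with parts $V_1,\dots,V_\kappa$, where $\kappa\geq 2$ is the parameter, it asks for a clique meeting every part. Equivalently, it asks for one edge between each pair of parts such that these edges have at most $\kappa$ ends in total.

## 3 Problems for Dynamic Argumentation

We study the following problems from [15].

> **$\sigma$-Repair**
> *Instance:* An AF $F=(X,A)$, a set $S\subseteq X$, and an integer $k$. *Parameter:* $k$.
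> *Question:* Does some nonempty $E\in\sigma(F)$ satisfy $\operatorname{dist}(E,S)\le k$?

> **$\sigma$-Adjust**
> *Instance:* An AF $F$, a set $E_0\in\sigma(F)$, an argument $t$, and an integer $k$. *Parameter:* $k$.
> *Question:* Does some $E\in\sigma(F)$ satisfy $t\in E\triangle E_0$ and $\operatorname{dist}(E,E_0)\le k$?

> **$\sigma$-Center**
> *Instance:* An AF $F$ and $E_1,E_2\in\sigma(F)$. *Parameter:* $k=\operatorname{dist}(E_1,E_2)$.
> *Question:* Does some $E\in\sigma(F)$ have distance less than $k$ from both $E_1$ and $E_2$?

## 4 Hardness Results

Throughout this section, $G$ is an instance of Multicolored Clique and $h=\binom\kappa2$. In a class of infinite siege number, there is an $r$ such that members contain $(h,N,r)$-sieges for all $N\ge h$.

**Theorem 1.** *There is a local semantics $\sigma^*$, using two labels, such that $\sigma^*$-Repair is W[1]-hard on every monotone class of infinite siege number.*

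*Proof.* The labels are $\mathrm{hub}$ and $\mathrm{end}$. With $u=\neg\mathrm{hub}\wedge\neg\mathrm{end}$, define $\sigma^*$ by
$$(\mathrm{hub}\to\Diamond\mathrm{in})\wedge\big((\neg\mathrm{hub}\wedge\Diamond(u\wedge\mathrm{in}))\to\mathrm{in}\big)\wedge\big((u\wedge\mathrm{in})\to\Box(\mathrm{hub}\vee\mathrm{in})\big).$$
Thus an extension attacks every hub, and with each unlabelled member it contains all neighbors that are not hubs.

The *pattern* of a path is the sequence of directions of its arcs. Order the non-hub branch vertices of a siege. By the pigeonhole principle and Ramsey's theorem, we can pass to arbitrarily large subsieges with two properties. All paths from an earlier to a later non-hub have the same pattern, and for each hub, all its paths to non-hubs have the same pattern. There are finitely many choices of patterns, so one choice works for all sizes. This choice is our advice.

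Name the hubs $c_{ij}$ for $i<j$. Assign a non-hub branch vertex to each vertex and each edge of $G$, with the vertices first. For each edge between $V_i$ and $V_j$, keep its paths to its two ends and to $c_{ij}$, and delete all other paths. Label the hubs with $\mathrm{hub}$ and the vertices of $G$ with $\mathrm{end}$. The resulting AF belongs to the class.

The *spider* of an edge consists of its branch vertex and the inner vertices of its three paths. Its size $n_{ij}\le3r$ depends only on $i$ and $j$. Every extension contains, for each $i<j$, a whole spider and the ends of its edge. Conversely, every such union is an extension. Hence there is an extension within distance $\kappa+\sum n_{ij}$ of $\emptyset$ if and only if $G$ has a multicolored clique. ∎

**Theorem 2.** *Let $\sigma\in\{\mathrm{adm},\mathrm{com},\mathrm{stb}\}$, and let $\mathcal C$ be a flexible class of infinite siege number. Then $\sigma$-Repair, $\sigma$-Adjust, and $\sigma$-Center are W[1]-hard on $\mathcal C$.*

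Monotonicity alone would not suffice. Acyclic AFs have infinite siege number, but each has just one complete extension, which is stable and easy to compute. We prove Theorem 2 in three lemmas.

**Lemma 1.** *For every $h$ there is an even $p\geq2$ such that $\mathcal C$ contains every AF without self-attacks that satisfies the following conditions:*

- *at most $h$ arguments have more than two attackers;*
- *arguments of degree at least $3$ have pairwise distance at least $p$;*
- *every cycle of the underlying graph has length at least $p$.*

*Proof.* Take an even $p\ge3(r+1)$, and let $F$ be such an AF. Make its arguments of degree at least $3$ branch vertices. Lengthen its pendant paths, and cut each maximal path or cycle through vertices of degree $2$ into three long pieces. This embeds the underlying graph of $F$ in a clique subdivision whose paths are all longer than $r$.

By deletions and subdivisions, $\mathcal C$ contains an orientation of this subdivision in which the arguments with more than two attackers in $F$ are hubs. Add counterattacks until every subdivision vertex is attacked by both its neighbors. For each non-hub branch vertex, delete all attacks on it and restore, as counterattacks, the at most two that $F$ needs. Finally, delete everything that is not in $F$. ∎

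**Lemma 2.** *$\sigma$-Repair and $\sigma$-Adjust are W[1]-hard on $\mathcal C$.*

*Proof.* Let $M=10hp$ and $k=(\kappa+1)M-2$. A *chain* is a directed path with new inner arguments, whose positions are numbered from $0$. A *switch* is a chain in which position $1$ also attacks position $0$. A *guard at $c$* is a chain of length $2k+1$ from $c$ to a new argument.

The AF $F$ has arguments $t,\bar t,y$, arguments $c_{ij}$ for $i<j$, and one argument for each vertex and each edge of $G$. We add:

- attacks in both directions between $t$ and $\bar t$;
- chains of length $p+1$ from $t$ to $y$ and to each $c_{ij}$;
- a guard at each $c_{ij}$;
- for each edge $e$ between $V_i$ and $V_j$, a chain of length $p+1$ from $e$ to $c_{ij}$;
- for each edge $e$ and each end $v$ of $e$, a switch of length $p$ from a new argument $w_{e,v}$ to $e$, and the attack $(v,w_{e,v})$;
- for each vertex $v$, a switch of length $M-1$ from a new argument to $v$.

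Only the $c_{ij}$ have more than two attackers, and Lemma 1 gives $F\in\mathcal C$. Let $E_0$ consist of the even positions of the chains from $t$ and the odd positions of all other chains, omitting the $c_{ij}$. Then $E_0$ is stable and contains $t$.

An admissible set that contains position $i\ge2$ of a chain also contains position $i-2$, the only attacker of position $i-1$. In particular, if it contains one of the $k+1$ odd positions of a guard at $c$, then it attacks $c$.

**Claim 1.** *If $G$ has a multicolored clique, then $F$ has a stable extension $E^*$ with $t\notin E^*$, $y\in E^*$, and $\operatorname{dist}(E^*,E_0)<k$.*

Starting from $E_0$, flip $\bar t$, the chains from $t$, the switches of the clique's vertices, and the three chains of each of its edges. Leave the $c_{ij}$ unchanged. Each $c_{ij}$ is now attacked through the chain of a clique edge, and each added $w_{e,v}$ has lost its attacker $v$. The other $w_{e,v}$ are still attacked from their switches. So the result is stable. The number of flips is $\kappa M+p+3+h(4p+1)<k$.

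**Claim 2.** *If $F$ has an admissible set $E$ with $t\notin E$ and $\operatorname{dist}(E,E_0)\le k$, then $G$ has a multicolored clique.*

Because of the guards, $E$ attacks every $c_{ij}$. As $t\notin E$, some edge $e$ between $V_i$ and $V_j$ lies in $E$. Hence $w_{e,v}\in E$ for both ends $v$, and $E$ must attack $v$. Then $E$ contains all even and no odd positions of the switch of $v$, which costs $M$ flips. Since $k<(\kappa+1)M$, these edges have at most $\kappa$ ends in total.

The claims show that $(F,E_0,t,k)$ is an equivalent instance of $\sigma$-Adjust. For $\sigma$-Repair, delete the attack $(t,\bar t)$ and put $S=E_0$. Now no admissible set contains $t$, and both claims remain valid. ∎

**Lemma 3.** *$\sigma$-Center is W[1]-hard on $\mathcal C$.*

*Proof.* We extend the AF $F$ of Lemma 2 by new arguments that attack nothing in $F$. Lemma 1 will still apply. The set $\Delta=E_1\triangle E_2$ will have $2k+2$ elements, and both $E_i$ will agree with $E_0$ on $F$.

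If $E$ is a center, then it agrees on $\Delta$ with neither $E_i$. Adding the two distance bounds shows that $E$ differs from $E_1$ in at most $k$ arguments outside $\Delta$. By Claim 2, it then suffices to prove $t\notin E$.

*Admissible semantics.* Add a directed cycle $z_0,z_1,\dots,z_{4k+3}$ and the attack $(y,z_0)$. Let $\Delta$ consist of the $z_i$ with odd index, and put $E_1=E_0$ and $E_2=E_0\cup\Delta$. Both sets are admissible.

If there is a clique, then $E^*\cup\{z_1,z_3,\dots,z_{2k+1}\}$ is a center. Conversely, a center $E$ meets $\Delta$ in a nonempty proper initial segment, so it contains $z_1$ but not $z_{4k+3}$. To defend $z_1$ it contains $y$. Hence it contains position $1$ of the chain from $t$ to $y$, and $t\notin E$.

*Complete and stable semantics.* Add directed paths $a_0,\dots,a_k,o$ and $b_0,\dots,b_k,o$, attacks in both directions between $a_0$ and $b_0$, the attack $(y,b_1)$, and a guard at $o$. Note that $k$ is even. Both $E_1$ and $E_2$ contain $E_0$ and the odd positions of the guard. In addition, $E_1$ contains the even $a_i$ and the odd $b_i$, while $E_2$ contains the odd $a_i$ and the even $b_i$. Both sets are stable.

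If there is a clique, take $E^*$, the odd positions of the guard, the even $a_i$, and $b_2,b_4,\dots,b_k$. This set is stable. On $\Delta$ it differs from $E_1$ and $E_2$ in $k$ and $k+2$ places, so it is a center.

Conversely, let $E$ be a complete center and suppose $t\in E$. By completeness, $E$ contains all even positions of the chain from $t$ to $y$, so it attacks $y$. Because of the guard, $a_k\in E$ or $b_k\in E$. Going back along the path gives $a_0\in E$ or $b_0\in E$. Completeness now forces $E$ to agree on $\Delta$ with $E_1$ or $E_2$, a contradiction. ∎

This concludes the proof of Theorem 2.

## 5 Tractability Results

**Theorem 3.** *Let $\sigma$ be a local semantics, and let $\mathcal C$ be a class of AFs of finite siege number $h$. Then $\sigma$-Repair, $\sigma$-Adjust, and $\sigma$-Center can be solved on $\mathcal C$ in time $O_k(n^{O(h+1)})$. The constant in the exponent depends only on $\sigma$.*

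We derive this from a theorem on circuits. A *circuit* on an acyclic digraph $G$ specifies a set $I$ of sources, called *variables*, a sign for each arc, and a bit $\beta(v)$ for each vertex. An arc carries the value of its tail or the negation of that value, according to its sign. Under a set $T\subseteq I$, a vertex $v$ has value $1$ if $v\in T$, or $\beta(v)=1$, or some arc into $v$ carries $1$.

The circuit also has *requirements*, each prescribing the value of one vertex. A *solution* is a set $T\subseteq I$ of size at most $k$ that meets all requirements. To *solve* a circuit means to find a smallest solution or to report that there is none.

**Theorem 4.** *Let $\mathcal G$ be a class of acyclic digraphs of finite siege number $h$ without directed paths longer than $d$. Whether a circuit on a member of $\mathcal G$ has a solution can be decided in time $O_k(n^{h+O(1)})$.*

For $d=1$ this covers $k$-flip local search for CNF formulas whose incidence digraphs, directed from variables to clauses, have finite siege number.

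*Proof of Theorem 3 from Theorem 4.* Write the formula $\varphi$ of $\sigma$ using $\neg,\vee,\Diamond$. For each argument $x$, create a variable meaning "flip $x$", and a vertex $(x,\psi)$ for each subformula $\psi$. Wire these so that $(x,\psi)$ computes the truth value of $\psi$ at $x$, and require each $(x,\varphi)$ to be $1$. The depth is bounded, and each argument has at most $w=|\varphi|+1$ vertices. Every arc stays within one argument or follows an attack.

These digraphs have siege number at most $wh$. Suppose one contains a $(wh+1,N',r)$-siege with $N'$ very large. Choose $N(2r)$ branch vertices that belong to distinct arguments, including $h+1$ hubs. Each pair of them is joined by many internally disjoint paths of length at most $2r$, through the other branch vertices. Greedily choose one path per pair whose inner vertices belong to arguments not used so far. Project the paths to the AF and shorten them, keeping their first and last arcs. This gives an $(h+1,N(2r),2r)$-siege, a contradiction.

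For Repair, flip relative to $S$ and try each argument as a required member of $E$. For Adjust, flip relative to $E_0$ and require that $t$ is flipped. For Center, flip relative to $E_1$ and try each nonempty $\Delta_0\subseteq E_1\triangle E_2$ as the exact set of flips in $E_1\triangle E_2$. The two distance conditions then say that fewer than $\min(k,2|\Delta_0|)$ arguments are flipped in total. ∎

The rest of this section proves Theorem 4. Fix $G\in\mathcal G$, and assume $k,d\ge1$ and $n\ge2$. Constants may depend on $\mathcal G$, $d$, and $k$. The *height* of a vertex is the length of a longest directed path starting there.

An *$m$-fan* from $v$ to $Y$ consists of $m$ paths of positive length from $v$ to $Y$ that share only $v$. It is an *out-fan* if all its paths are directed away from $v$. Fans with a constant number of vertices are trees, so color coding [1] finds them in time $O_k(n^{O(1)})$.

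We use two facts about a rooted tree of depth at most $\ell$. If all its vertices have fewer than $m$ children, it has at most $m^\ell$ vertices. If all its leaves lie in $Y$, a vertex with $m$ children has an $m$-fan to $Y$.

For $x\notin Y$, the *region* $\operatorname{Reg}_Y(x)$ is the set of vertices reachable from $x$ by directed paths in $G-Y$. The *ports* of $x$ in $Y$ are the vertices of $Y$ with an in-neighbor in this region. A vertex $x\in Y$ has an empty region and is its own only port. For sets of vertices we take unions.

Let $c=N(2d)$ and $b=c^d$. In a subdigraph $G'$ of $G$, let $\operatorname{cl}(Y)$ be the least superset of $Y$ that contains every vertex with a $c$-out-fan to it. This operator is monotone and computable in polynomial time.

**Lemma 4.** *There is a nondecreasing polynomial $g$, depending only on $c$ and $d$, such that the following hold in $G'$.*

*(a) Every vertex has at most $b$ ports in $\operatorname{cl}(Y)$.*

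*(b) For every $W$, at most $g(|W|)$ vertices of $\operatorname{cl}(Y)$ have no directed path to $Y$ in $G'-W$. Vertices of $W$ count as having no such path. In particular, $|\operatorname{cl}(Y)|\le g(|Y|)$.*

*Proof.* (a) For $x\notin\operatorname{cl}(Y)$, take an out-tree from $x$, with inner vertices in its region, whose leaves are its ports. An inner vertex with $c$ children would belong to $\operatorname{cl}(Y)$. So the tree has at most $c^d$ vertices.

(b) We first show that at most $a|Q|^c$ vertices have a $c$-out-fan to a given set $Q$, where $a$ depends only on $c$ and $d$. Otherwise, many fans with distinct starts have the same ends. Each has at most $cd+1$ vertices. By the sunflower lemma [10], many of their vertex sets pairwise intersect in one common kernel, which contains the ends.

Discard the fans whose start is in the kernel, and truncate every path at its first kernel vertex. For large $a$, some $\binom c2$ of the truncated fans have the same $c$ ends. Using one fan for each pair of ends gives a $(c,c,2d)$-siege, a contradiction.

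Now call a vertex of $\operatorname{cl}(Y)$ *cut off* if it has no directed path to $Y$ in $G'-W$. Let $W_i$ consist of $W$ and the cut-off vertices of height less than $i$. A cut-off vertex $v\notin W$ of height $i$ is not in $Y$, so it has a $c$-out-fan to $\operatorname{cl}(Y)$. Each path of this fan meets $W$ or ends in a cut-off vertex. Hence $v$ has a $c$-out-fan to $W_i$, and $|W_{i+1}|\le|W_i|+a|W_i|^c$. Iterating $d+1$ times gives $g$. The last statement is the case $W=Y$. ∎

*Deleting* a variable means removing it from $I$ while keeping its vertex. A deletion is *safe* if it preserves the existence of a solution. A set $Z$ *isolates* $C\subseteq I$ if $\operatorname{Reg}_Z(C)$ and $\operatorname{Reg}_Z(I\setminus C)$ are disjoint. Isolation persists when $Z$ grows or variables are deleted.

**Lemma 5.** *There is a constant $e$, depending only on $k,c,d$, with the following property. Let $C_1,C_2,\dots$ be disjoint subsets of $I\setminus Z$, each isolated by $Z$. Let $G_i$ consist of $\operatorname{Reg}_Z(C_i)$ and all arcs with their tail in this set.*

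*Then we can safely delete all but $(|Z|+2)^e$ variables of $\bigcup C_i$. This takes time $(|Z|+2)^en^{O(1)}$, apart from solving, for each $i$, at most $(|Z|+2)^e$ circuits on subdigraphs of $G_i$ with variables in $C_i$.*

*Proof.* Replace $Z$ by $\operatorname{cl}(Z)$, which has size at most $g(|Z|)$. Variables in the new $Z$ are kept and are removed from the sets $C_i$. Every variable now has at most $b$ ports.

For $\alpha\colon Z\to\{0,1\}$, the *$\alpha$-cut circuit* uses $\alpha(z)$ in place of the value of $z$ on all arcs leaving $z\in Z$. By induction along a topological order, a set $T$ gives $Z$ the values $\alpha$ if and only if every $z\in Z$ computes $\alpha(z)$ in the $\alpha$-cut circuit. In that case the two circuits agree everywhere.

If $|T|\le k$, then its $\alpha$ is determined by the at most $kb$ ports of $T$ and their values. Indeed, every other $z\in Z$ computes the same value in the cut circuit as under $\emptyset$, and this value depends only on $\alpha$ at earlier vertices. So we can list at most $(2|Z|+1)^{kb}$ candidates for $\alpha$.

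Fix a candidate and consider its cut circuit. The values in $\operatorname{Reg}_Z(C_i)$ depend only on $T_i=T\cap C_i$. Call $T_i$ *legal* if it meets the requirements in this region. Let $o_i(T_i)\in\{0,1\}^Z$ indicate which vertices of $Z$ receive a $1$ from the region. The *effect* of $T_i$ is $o_i(T_i)-o_i(\emptyset)$. It is supported on the ports of $T_i$, so there are at most $(2|Z|+1)^{kb}$ possible effects.

For each $i$ and each effect $\varepsilon$, compute a smallest legal set $T_{i,\varepsilon}$ of size at most $k$ with effect $\varepsilon$, if there is one. This amounts to solving a circuit on a subdigraph of $G_i$, because all other inputs to the region are constants.

Call $i$ *forced* if $\emptyset$ is not legal for $i$. If more than $k$ indices are forced, no solution has this $\alpha$, and we skip it. Otherwise, for each $\varepsilon$, mark $T_{i,\varepsilon}$ for all forced $i$. Among the sets $T_{i,\varepsilon}$ with unforced $i$, mark the $k$ smallest, or all if there are fewer. Keep the variables that lie in a marked set for some $\alpha$. Their number is polynomial in $|Z|$.

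To see that this is safe, take a solution $T$ with values $\alpha$. Suppose some $T_i$ is nonempty and unmarked, and let $\varepsilon$ be its effect. If $T_{i,\varepsilon}$ is marked, substitute it for $T_i$. Otherwise $i$ is unforced, and $k$ other indices $j$ have a marked set $T_{j,\varepsilon}$ of size at most $|T_i|$. One of them has $T_j=\emptyset$. Replace $T_i$ by $\emptyset$ and $T_j$ by $T_{j,\varepsilon}$.

In both cases all parts remain legal, the size does not grow, and $\sum_i o_i(T_i)$ is unchanged. So every $z$ still computes $\alpha(z)$, and we have a solution with fewer nonempty unmarked parts. Repeating this proves safety. ∎

**Lemma 6.** *For each $\delta>0$ there is an integer $R=R(k,d,\delta)$ with the following property. Given a graph with at most $n$ vertices and a vertex set $C$, we can efficiently compute $O_k(n^\delta)$ subsets of $C$, each partitioned into parts, such that:*

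- *any $k$ or fewer vertices of $C$ lie together in one of the subsets;*
- *vertices in different parts of a subset have distance greater than $2d$;*
- *vertices in the same part have distance at most $R-d$.*

*Proof.* Let $\gamma=\delta/(2k)$. For any $a\ge1$, we color $C$ with $O(n^\gamma\log n)$ colors so that each color class splits into pieces of diameter at most $2a/\gamma$ at mutual distance greater than $a$. All distances are measured in the given graph.

To form one color class, start with all uncolored vertices available. Pick an available vertex $v$, and let $B_i$ be the set of available vertices within distance $ia$ of $v$. Some $i\le1/\gamma$ satisfies $|B_{i+1}|\le n^\gamma|B_i|$. Make $B_i$ a piece, make $B_{i+1}$ unavailable, and repeat. This colors at least an $n^{-\gamma}$ fraction of the uncolored vertices.

Put $R_0=0$, $a_j=R_{j-1}+4d$, and $R_j=2a_j/\gamma+2(R_{j-1}+2d)$. Output every union $Q_1\cup\dots\cup Q_k$ in which $Q_j$ is a color class for $a=a_j$. Its parts are the components under steps of distance at most $2d$.

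By induction, the components of $Q_1\cup\dots\cup Q_j$ have diameter at most $R_j$. Indeed, along a sequence of steps, successive vertices of $Q_j$ have distance at most $a_j$, so they lie in one piece. Every other vertex is within $R_{j-1}+2d$ of that piece, unless the component avoids $Q_j$ altogether. Take $R=\lceil R_k\rceil+d$. ∎

*Proof of Theorem 4.* We choose constants in the following order, with $R$ obtained from Lemma 6:
$$L=k(2e+1),\qquad R=R(k,d,\tfrac1{2L}),\qquad \lambda=2R+d+1,\qquad K=k(b+1)^{d+1},$$
$$\rho=R+K(\lambda+d),\qquad N=N(6\rho+2),\qquad q=N^2(6\rho+2),\qquad f=q+g(q)+1.$$
Let $s=n^{1/L}$.

We describe a recursive procedure Reduce$(C,Y)$, where $Y$ isolates $C\subseteq I$. It safely deletes all but $\mu=O_k(n^{1/k})$ variables of $C$. Running Reduce$(I,\emptyset)$ and then trying all small sets of remaining variables decides the instance. For nonempty $C$, put $m=|C|$ and $\theta=m/(2s(2q)^R)$.

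**Step 1: Making small separators useless.** For a set $Z$, call an ordered pair of variables of $C$ *close* if their distance in $G-Z$ is at most $4\rho$. A set $W$ *destroys* a close pair if the pair is no longer close in $G-Z-W$.

**Claim 3.** *We can compute $Z\supseteq Y$ with $|Z\setminus Y|=O_k(s^2)$ such that every set of at most $q$ vertices destroys fewer than $\theta^2$ close pairs.*

Start with $Z=Y$. For each close pair, list its inclusion-minimal destroying sets of size at most $q$, by branching on the vertices of a short path. If a listed set destroys at least $\theta^2/2^q$ pairs, add it to $Z$ and repeat. There are at most $2^qm^2/\theta^2=O_k(s^2)$ rounds. At the end, suppose $|W|\le q$ and $W$ destroys at least $\theta^2$ pairs. Then one of its at most $2^q$ subsets is a minimal destroying set for at least $\theta^2/2^q$ pairs, a contradiction. This proves the claim.

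**Step 2: Layers.** Call $v\notin Z$ *$\ell$-heavy* if, for every $W\not\ni v$ with $|W|\le q$, at least $\theta$ variables of $C$ lie within distance $\ell$ of $v$ in $G-Z-W$.

We build a set $H_0$ of $R$-heavy vertices, starting from $\emptyset$. Suppose some ball of radius $R$ in $G-Z-H_0$ contains more than $m/s$ variables of $C$. Take its breadth-first tree and put $\tau_i=m/(s(2q)^i)$. Choose a deepest vertex $v$ whose subtree has more than $\tau_i$ of these variables, where $i$ is the depth of $v$. Deleting $q$ other vertices affects at most $q$ child subtrees, which hold at most $q\tau_{i+1}=\tau_i/2$ variables. So $v$ is $R$-heavy, and we add it to $H_0$. When this process stops,
$$\text{every ball of radius }R\text{ in }G-Z-H_0\text{ contains at most }m/s\text{ variables of }C.\tag{1}$$

Let $D_j=\operatorname{cl}(H_j)$, computed in $G-Z$. Obtain $H_{j+1}$ from $H_j$ by adding every vertex that has an $f$-fan to $D_j$ in $G-Z$ with paths of length at most $\lambda$. Then $D_0\subseteq D_1\subseteq\dots\subseteq D_K$.

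We record the following property.

(2) *Suppose $v$ has an $f$-fan to $D_j$ that avoids $Z$, except possibly at $v$, and let $|W|\le q$. Then one path of the fan extends by at most $d$ arcs to a walk that ends in $H_j$ and avoids $Z\cup W$ after its start.*

Indeed, at most $q$ paths meet $W\setminus\{v\}$, and by Lemma 4(b) at most $g(q)$ ends are cut off from $H_j$. By induction, (2) shows that all vertices of $H_j$ are $(R+j(\lambda+d))$-heavy.

Call $x\in C\setminus Z$ *quiet at $j$* if $\operatorname{Reg}_{Z\cup D_j}(x)$ avoids $D_{j+1}$.

**Claim 4.** *Any $k$ or fewer variables of $C\setminus Z$ are simultaneously quiet at some $j<K$.*

In $G-Z$, count the ports of $x$ in $D_j$ at each height $d,d-1,\dots,0$. By Lemma 4(a), this gives a vector in $\{0,\dots,b\}^{d+1}$. If $x$ is quiet at $j$, the vector is the same for $j+1$.

Otherwise, take a vertex of maximum height in $\operatorname{Reg}_{Z\cup D_j}(x)\cap D_{j+1}$. It becomes a new port, and all old ports of at least that height remain ports. So the vector increases lexicographically. This happens fewer than $(b+1)^{d+1}$ times for each $x$, which proves the claim.

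**Step 3: Districts and cells.** A *scenario* consists of:

- an index $j<K$;
- a first subset, given by Lemma 6 for $C\setminus Z$ in $G-Z$;
- a second subset, given by Lemma 6 for $C\setminus(Z\cup D_{j+1})$ in $\Gamma=G-Z-D_{j+1}$.

Write $D=D_j$. The scenario retains $C\cap Z$. It also retains those variables of the first subset that are quiet at $j$ and lie in $D$ or in the second subset. It deletes the rest of $C$.

There are $O_k(n^{1/L})$ scenarios. By Claim 4 and Lemma 6, every solution survives in at least one of them. We process each scenario on its own copy of $I$, using safe deletions only, and finally keep every variable that survives in some scenario. The combined deletion is therefore safe.

Fix a scenario. The retained variables in a part of the first subset form a *district* $C_i$. The set $Z$ isolates each district. The region $\Omega_i=\operatorname{Reg}_Z(C_i)$ lies within distance $R$ of any variable of $C_i$ in $G-Z$. Define $G_i$ as in Lemma 5. Note that vertices of $Z$ are sinks in $G_i$.

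A *cell* is a nonempty intersection of a district with a part of the second subset. Each variable of a district lies either in $D$ or in exactly one cell. By the *region of a cell* $B$ we mean $\operatorname{Reg}_{Z\cup D}(B)$. By quietness these regions lie in $\Gamma$, so they are pairwise disjoint, and any two vertices of one region have distance at most $2R$ in $\Gamma$. By (1), each cell has at most $m/s$ variables. We keep all these regions fixed during later deletions.

Let $U_i$ be the set of vertices $u$ of $G_i$ that have an $f$-fan to $D$ with the following properties. Its paths have length at most $\lambda$, avoid $Z$ except possibly at $u$, and begin with arcs of $G_i$ pointing into $u$.

**Claim 5.** $|U_i|\le h$.

Suppose there are $h+1$ such vertices. We will make them the hubs of a forbidden siege.

Take the fan of one of them, and let $Q$ be the set of vertices of $H_j$ reachable from its ends by directed paths in $G-Z$. Deleting $Q$ cuts off all $f$ ends from $H_j$. So $g(|Q|)\ge f>g(q)$, and $|Q|>q\geq N$. Add vertices of $Q$ to the hubs to obtain $N$ branch vertices. In $G-Z$, both $Q$ and $\Omega_i$ lie within distance $R+\lambda+d\le\rho$ of one fixed variable of $C_i$.

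We join the pairs of branch vertices one at a time, by paths of length at most $6\rho+2$. For the current pair $u,v$, let $W$ contain all inner vertices used so far and all branch vertices, except those of $u,v$ that are not hubs. Then $|W|\le q$.

If $u$ is not a hub, put $u'=u$. If $u$ is a hub, let $u'\in\Omega_i$ be the second vertex of the walk given by (2). In either case, heaviness shows that at least $\theta$ variables of $C$ lie within distance $\rho$ of $u'$ in $G-Z-W$. Define $v'$ in the same way.

The vertices $u'$ and $v'$ have distance at most $2\rho$ in $G-Z$. So the two sets of variables form at least $\theta^2$ close pairs. By Claim 3, one of these pairs is not destroyed by $W$. Hence $G-Z-W$ contains a path from $u'$ to $v'$ of length at most $6\rho$. Adding the arcs into the hubs gives the required path.

Altogether we obtain an $(h+1,N,6\rho+2)$-siege. This contradiction proves the claim.

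Call a vertex $y$ of $G_i-U_i$ an *anchor* if it belongs to a cell or to $D\cup Z$. In the first case, the only *cell at $y$* is the one containing $y$. In the second case, the *cells at $y$* are the cells in $C_i$ whose region contains an in-neighbor of $y$.

**Claim 6.** *For every anchor $y$ we can compute $\partial_y\subseteq D$ with $|\partial_y|\le f^\lambda$ such that $Z_y=Z\cup U_i\cup\partial_y$ isolates each cell at $y$.*

If $y$ belongs to a cell, let $V_0=\{y\}$. Otherwise let $V_0$ consist of the in-neighbors of $y$ in $G_i$ that lie in $\Gamma$. Let $\Lambda$ be the set of vertices within distance $2R$ of $V_0$ in $\Gamma$. It contains the regions of all cells at $y$. Put a vertex of $D$ into $\partial_y$ if

- it has an in-neighbor in $\Lambda$, or
- it has a directed path to $\Lambda$ in $G_i-U_i$ with no inner vertex in $D$.

To bound $|\partial_y|$, build a tree rooted at $y$. If $y\notin V_0$, make the vertices of $V_0$ its children. Span $\Lambda$ by breadth-first search from $V_0$ in $\Gamma$. Attach each vertex of $\partial_y\setminus\{y\}$ as a leaf, using its arc from $\Lambda$ or following its directed path until it first meets the tree. Remove all branches without such a leaf. The depth is at most $1+2R+d=\lambda$.

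A vertex of $\Lambda$ with $f$ children would belong to $H_{j+1}$, which is disjoint from $\Gamma$. Every other inner vertex lies outside $U_i$, and its children are its in-neighbors in $G_i$. So it also has fewer than $f$ children. Thus the tree has at most $f^\lambda$ vertices.

Now let $B$ be a cell at $y$. A directed path from $B$ that avoids $Z_y$ cannot enter $D$, because its first vertex in $D$ would lie in $\partial_y$. Hence $\operatorname{Reg}_{Z_y}(B)$ is contained in the region of $B$.

Suppose a directed path avoiding $Z_y$ leads from a variable $x\notin B$ into $\operatorname{Reg}_{Z_y}(B)$. Since $Z$ isolates $C_i$, we have $x\in C_i$, and the path lies in $G_i-U_i$. If it meets $D$, then its last vertex in $D$ belongs to $\partial_y$, which is impossible. Otherwise $x$ lies in another cell whose region meets that of $B$, which is also impossible. This proves the claim.

**Step 4: Deleting variables.** No cell at $y$ meets $Z_y$, since variables are sources and therefore not in $U_i$. We proceed in three stages.

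1. For each cell $B$, choose $y\in B$ and call Reduce$(B,Z_y)$. Each cell now has at most $\mu$ variables.
2. For each district and each of its anchors $y\in D\cup Z$, apply Lemma 5 to $Z_y$ and the cells at $y$. Solve the required circuits by trying all $O_k(\mu^k)$ small sets. Afterwards, the cells at $y$ have at most $\mu$ variables in total.
3. Apply Lemma 5 to $Z$ and the districts, solving the required circuits by the next claim.

**Claim 7.** *After the second stage, every circuit on a subdigraph of $G_i$ whose variables are remaining variables of $C_i$ can be solved in time $O_k(n^{h+O(1)})$.*

We first show that each vertex $v$ of $G_i-U_i$ is reached by directed paths in $G_i-U_i$ from only $O_k(\mu)$ variables. At most $f^d$ vertices of $D$ reach $v$ in this way. To see this, take an in-tree at $v$ that contains them all and has its leaves in $D$. A vertex of this tree with $f$ children would belong to $U_i$.

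Consider a directed path to $v$ from a variable in a cell $B$. Either $v$ lies in the region of $B$, or the path has a first vertex $y$ in $D\cup Z$. The first case concerns at most one cell. In the second case, $B$ is a cell at $y$, and $y$ is $v$ or one of the at most $f^d$ vertices just counted. The bound follows from the first two stages.

For each $u\in U_i$, guess its value. If the value is $0$, check that $\beta(u)=0$ and require every arc into $u$ to carry $0$. If the value is $1$ and $\beta(u)=0$, also guess one arc into $u$ and require it to carry $1$. These are requirements on the in-neighbors of $u$. Then remove the arcs into $u$ and make $u$ a constant with the guessed value.

By Claim 5 there are at most $(n+1)^h$ guesses. The solutions of the original circuit are exactly the solutions of the resulting circuits. In each of these, every vertex depends on $O_k(\mu)$ variables.

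Start with $T=\emptyset$. While a requirement fails at some vertex and $|T|<k$, branch on adding a variable on which that vertex depends. Every solution containing $T$ contains one of these additional variables, so the search finds a smallest solution. It has $O_k(\mu^k)=O_k(n)$ nodes. This proves the claim.

**Running time.** A call at depth $i$ has $|C|\le n/s^i$, so nonempty calls have depth at most $L$. Each level adds $O_k(s^2)$ vertices to the isolating set. Thus every set $Z$ or $Z_y$ has size $O_k(n^{2/L})$, and each application of Lemma 5 keeps $O_k(n^{2e/L})$ variables.

Taking the union over all scenarios and adding $C\cap Z$ leaves $O_k(n^{(2e+1)/L})=O_k(n^{1/k})$ variables. This bound does not depend on the output sizes of the recursive calls, so it justifies our choice of $\mu$.

Within a scenario the cells are disjoint. The sets $C$ at depth $i$ therefore have total size $O_k(n^{1+i/L})$, and there are $O_k(n^2)$ calls. Each takes time $O_k(n^{h+O(1)})$ outside its recursive calls. ∎

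The algorithm does not need the function $N(\cdot)$ as advice. The number $c$ is a constant of the class, and the value $N(6\rho+2)$ is used only to guarantee Claim 5. We can try $N=h+2,h+3,\dots$ and restart whenever some $|U_i|$ exceeds $h$. If $N(\cdot)$ is computable, then so is the dependence of the running time on $k$.

## 6 Concluding Remarks

We have shown that Repair, Adjust, and Center are fixed-parameter tractable for all local semantics on every class of finite siege number. This condition is optimal on monotone classes when all local semantics are considered. On flexible classes it is optimal for each of the admissible, complete, and stable semantics separately.

For those three semantics we have not classified the monotone classes that are not flexible. There, global properties such as acyclicity give further tractable cases. It also remains open whether the exponent must grow linearly with the siege number, and whether our very large dependence on $k$ can be made moderate.

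## References

[1] N. Alon, R. Yuster, U. Zwick. Color-coding. *J. ACM* 42, 1995.

[2] B. Awerbuch, D. Peleg. Sparse partitions. *FOCS* 1990.

[3] B. S. Baker. Approximation algorithms for NP-complete problems on planar graphs. *J. ACM* 41, 1994.

[4] G. Bell, A. Dranishnikov. Asymptotic dimension. *Topology Appl.* 155, 2008.

[5] R. Chitnis, M. Cygan, M. Hajiaghayi, M. Pilipczuk, M. Pilipczuk. Designing FPT algorithms for cut problems using randomized contractions. *SIAM J. Comput.* 45, 2016.

[6] P. G. Drange et al. Kernelization and sparseness: the case of Dominating Set. *STACS* 2016.

[7] J. Dreier, N. Mählmann, S. Toruńczyk. First-order model checking on monadically dependent graph classes. arXiv:2611.08143, 2026.

[8] P. M. Dung. On the acceptability of arguments and its fundamental role in nonmonotonic reasoning, logic programming and n-person games. *Artif. Intell.* 77, 1995.

[9] Z. Dvořák, D. Král', R. Thomas. Testing first-order properties for subclasses of sparse graphs. *J. ACM* 60, 2013.

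[10] P. Erdős, R. Rado. Intersection theorems for systems of sets. *J. London Math. Soc.* 35, 1960.

[11] M. Grohe, S. Kreutzer, S. Siebertz. Deciding first-order properties of nowhere dense graphs. *J. ACM* 64, 2017.

[12] D. Grossi. On the logic of argumentation theory. *AAMAS* 2010.

[13] I. Kanj, G. Xia. What makes normalized weighted satisfiability tractable. arXiv:1112.1040, 2011.

[14] K. Kawarabayashi, M. Thorup. The minimum k-way cut of bounded size is fixed-parameter tractable. *FOCS* 2011.

[15] E. J. Kim, S. Ordyniak, S. Szeider. The complexity of repairing, adjusting, and aggregating of extensions in abstract argumentation. arXiv:1402.6109, 2014.

[16] S. Kreutzer, P. Ossona de Mendez, R. Rabinovich, S. Siebertz. Algorithmic properties of sparse digraphs. arXiv:1707.01701, 2017.

[17] S. Kreutzer, S. Tazari. Directed nowhere dense classes of graphs. *SODA* 2012.

[18] J. Nešetřil, P. Ossona de Mendez. On nowhere dense graphs. *European J. Combin.* 32, 2011.

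[19] K. Pietrzak. On the parameterized complexity of the fixed alphabet shortest common supersequence and longest common subsequence problems. *J. Comput. Syst. Sci.* 67, 2003.

[20] D. Seese. Linear time computable problems and first-order descriptions. *Math. Structures Comput. Sci.* 6, 1996.

[21] S. Szeider. The parameterized complexity of k-flip local search for SAT and MAX SAT. *Discrete Optim.* 8, 2011.
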